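# SHARP CONDITION-MEASURE BOUNDS ON THE SENSITIVITY OF THE CENTRAL TRAJECTORY OF A SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how far a point on the central trajectory of a semidefinite program can move when the data $d$ and the trajectory parameter $\mu$ are perturbed. Let $n$ be the matrix order, $m$ the number of constraints, $\rho(d)$ the distance to ill-posedness, and $\mathcal C(d)$ Renegar's condition number. For a well-posed feasible instance, and for $\|\Delta d\|\le\rho(d)/3$ and $|\Delta\mu|\le\mu/3$, the primal solution and the dual multiplier change by at most an absolute constant times

$$\Big(\mathcal C(d)^5+\Big(\frac{n\mu}{\rho(d)}\Big)^3\Big)\frac{\|\Delta d\|}{\mu}+\sqrt n\,\Big(\mathcal C(d)^2+\frac{n\mu}{\rho(d)}\Big)\frac{|\Delta\mu|}{\mu}.$$

For $\|d\|=1$ and $n\mu\le1$, the coefficient $\mathcal C(d)^5/\mu$ replaces the coefficient $n\sqrt m\,\mathcal C(d)^{12}/\mu^2$ in the primal bound of Nunez and Freund. The estimate follows from a nonlinear bound that holds for every regular cone, every normal barrier, and arbitrary norms. For semidefinite programs with $m$ unrestricted, the nonlinear bound has the exact worst-case order in all of its parameters simultaneously, provided that $n\ge5$ and the permitted condition number exceeds an absolute constant.

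**Key words.** semidefinite programming, conic programming, central trajectory, condition numbers, perturbation bounds, self-concordant barriers

**AMS subject classifications.** 90C22, 90C31, 90C51

## 1. Introduction.

This paper concerns the stability of the central trajectory of the semidefinite program $P(d):\min\{C\bullet X: AX=b,\ X\succeq0\}$, where $X$ is a symmetric matrix of order $n$, $b\in\Re^m$, and $d=(A,b,C)$ is the data. The point of the trajectory with parameter $\mu>0$ is the solution $(X,y,S)$ of

$$AX=b,\qquad A^*y+S=C,\qquad XS=\mu I,\qquad X,S\succ0 .$$

We ask how much this point can change when $(d,\mu)$ is replaced by $(d+\Delta d,\mu+\Delta\mu)$.

The answer is expressed through the distance $\rho(d)$ from $d$ to the instances that are primal or dual infeasible, and through Renegar's condition number $\mathcal C(d)=\|d\|/\rho(d)$. Put $\mathcal K(d,\mu)=\mathcal C(d)^2+n\mu/\rho(d)$. For $\rho(d)>0$, $\|\Delta d\|\le\rho(d)/3$, and $|\Delta\mu|\le\mu/3$, Nunez and Freund [11, Theorem 3.3] proved that

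$$\|\Delta X\|\le\|\Delta d\|\,\frac{640\,n\sqrt m\,\mathcal C(d)^2\mathcal K(d,\mu)^5(\mu+\|d\|)}{\mu^2}+|\Delta\mu|\,\frac{6n\|d\|\mathcal K(d,\mu)^2}{\mu^2},\tag{1}$$

together with similar bounds for $y$ and $S$. They left open whether these bounds, or their bounds on solution sizes and objective values, are tight up to constants, and they expected a negative answer.

In Theorem 3.1 and Corollary 3.1 we replace (1) by a bound that does not involve $m$, grows like $1/\mu$ instead of $1/\mu^2$ as $\mu\to0$, and has lower degree in the condition measures. It holds for general cones, barriers, and norms, with the barrier parameter in place of $n$. In Theorem 3.2 we show that for semidefinite programming (SDP) no further improvement is possible beyond a constant factor. This holds for every $n\ge5$, every sufficiently large bound on $\mathcal C(d)$, every $\mu$, and every admissible size of the two perturbations, when the worst case is taken over all $m$.

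The same examples bear on the other bounds of [11]. Theorem 3.3 shows that the bounds on the norms and eigenvalues of central solutions are tight after all. Theorem 3.4 improves the bound on changes of the objective value at fixed $\mu$ to its optimal order.

Two points need care. First, the primal and dual solutions can each have size $\mathcal C(d)^2$, but for small $\mu$ they cannot have that size together. They must be tracked separately to reach the exponent $5$. Second, the dependence on $n$ is easiest to exhibit in a small linear program with a weighted barrier, but the obvious ways of simulating the weights can inflate the condition number by a factor $\sqrt n$. We avoid this loss by splitting the traceless symmetric matrices into two subspaces on which the trace norm is nearly Euclidean.

**Literature review.** The distance to ill-posedness is due to Renegar [14, 15], who used it to bound solutions and changes in optimal values. Characterizations of it appear in [15] and in Freund and Vera [5]. Nunez and Freund treated the central trajectory of a linear program in [10] and that of a semidefinite program in [11]. The latter is the closest earlier work, and we know of no later sharpening of (1). The case distinction in our Proposition 4.1 and the Lagrangian argument for Theorem 3.4 are taken from it.

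Renegar [15, 16] and Peña [12] bounded the conditioning of the Newton systems along the trajectory in terms of the distance to ill-posedness. Our Proposition 4.2 is an estimate of that kind. Such estimates already suggest sensitivity of order $1/\mu$; our contribution is the exact dependence on all parameters, for finite perturbations, with matching examples.

Other work relies on further regularity. Sturm and Zhang [17] showed that, under strict complementarity, derivatives of central solutions with respect to $b$ remain bounded as $\mu\to0$. Nayakkankuppam and Overton [7] and Ding and Udell [4] studied the sensitivity of optimal solutions under assumptions such as uniqueness or strict complementarity.

Perturbation estimates also arise in the analysis of warm starts; see Yıldırım and Wright [19]. Harish [6] bounded the effect of right-hand side changes on second-order cone programs, with constants that depend on the central point. Cummins, Santamaria, and O'Donoghue [1] used monotonicity to obtain residual error bounds of order $1/\mu$, and bounds in a local norm, for a different, regularized trajectory. We also use monotonicity of the optimality conditions.

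For the lower bounds we borrow two ideas. Weighting a barrier by repeating constraints was used by Deza, Nematollahi, Peyghami, and Terlaky [3] to bend the central path. Nearly Euclidean (Kashin) splittings of the trace class are due to Szarek and Tomczak-Jaegermann [18].

## 2. Notation, definitions, and preliminaries.

We write $a\lesssim a'$ if $a$ is at most a positive absolute constant times $a'$, and $a\asymp a'$ if $a\lesssim a'\lesssim a$. The positive and negative parts of a vector $u\in\Re^k$ are $u_+$ and $u_-$, so that $u=u_+-u_-$.

**2.1. Cones and barriers.** Let $\mathcal X$ and $\mathcal Y$ be nonzero finite-dimensional real normed spaces. Their duals carry the dual norms, and linear maps carry operator norms. Let $Q\subset\mathcal X$ be a regular cone, that is, a closed convex pointed cone with nonempty interior, and let $Q^*$ be its dual cone.

Let $f$ be a $\vartheta$-normal barrier for $Q$, that is, a self-concordant barrier with $f(tx)=f(x)-\vartheta\ln t$. Its local norm at $x$ is $\|u\|_x:=\langle f''(x)u,u\rangle^{1/2}$. We use the following standard facts [9, Chapter 2], [8, sections 4.1–4.2]. We have $\vartheta\ge1$, and for $x,\bar x\in\operatorname{Int}Q$ and $u\in\mathcal X$,

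$$\langle f'(x),x\rangle=-\vartheta,\qquad|\langle f'(x),u\rangle|\le\sqrt\vartheta\,\|u\|_x,\qquad\|u\|_x\,x\pm u\in Q,\tag{2}$$

$$\langle f'(\bar x)-f'(x),\bar x-x\rangle\ge\frac{\|\bar x-x\|_x^2}{1+\|\bar x-x\|_x}.\tag{3}$$

The conjugate $f_*(s):=\sup_x\{-\langle s,x\rangle-f(x)\}$ is a $\vartheta$-normal barrier for $Q^*$, with local norms $\|\cdot\|_s$. For $\mu>0$, the equations $s=-\mu f'(x)$ and $x=-\mu f_*'(s)$ are equivalent.

The *SDP setting* is that of [11]. There $\mathcal X$ is the space $\mathcal S_n$ of symmetric matrices with the trace inner product $\bullet$ and the Frobenius norm, $\mathcal Y$ is Euclidean $\Re^m$, $Q$ is the positive semidefinite cone, $f=-\ln\det$, and $\vartheta=n$. In this setting we write $X,S,C$ for $x,s,c$. The trace norm and spectral norm of a matrix are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

**2.2. Data instances and the distance to ill-posedness.** A data instance is a triple $d=(A,b,c)$ with $A:\mathcal X\to\mathcal Y$ linear, $b\in\mathcal Y$, and $c\in\mathcal X^*$. Its norm is $\|d\|:=\max\{\|A\|,\|b\|,\|c\|\}$. It defines the programs

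$$P(d):\ \min\{\langle c,x\rangle:Ax=b,\ x\in Q\},\qquad D(d):\ \max\{\langle y,b\rangle:A^*y+s=c,\ s\in Q^*\}.$$

Let $\mathcal F$ be the set of instances for which both are feasible. For $d\in\operatorname{Int}\mathcal F$, let $\rho(d)$ be the distance from $d$ to $\partial\mathcal F$, which is the radius of the largest open ball about $d$ contained in $\mathcal F$. Define

$$\mathcal C(d):=\frac{\|d\|}{\rho(d)},\qquad\mathcal G(d,\mu):=\frac{\vartheta\mu}{\rho(d)},\qquad\mathcal K(d,\mu):=\mathcal C(d)^2+\mathcal G(d,\mu).$$

The next proposition is a form of the characterizations in [15, 5]. We prove it because both directions are needed.

PROPOSITION 2.1. *Let $r>0$. Then $d\in\operatorname{Int}\mathcal F$ and $\rho(d)\ge r$ if and only if*

$$r\|u\|\le\max\{\|Au\|,\langle c,u\rangle\}\quad\text{for all }u\in Q,\tag{4}$$

$$r\|w\|\le\max\{\|A^*w+v\|,-\langle w,b\rangle\}\quad\text{for all }w\in\mathcal Y^*,\ v\in Q^*.\tag{5}$$

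*In that case $A$ is onto, and both programs are strictly feasible.*

*Proof.* Suppose that (4) fails at a unit vector $u$. Choose $\theta<r$ larger than the right-hand side, and choose a unit functional $\phi$ with $\langle\phi,u\rangle=1$. Let $\Delta A:=-\langle\phi,\cdot\rangle Au$ and $\Delta c:=-\theta\phi$. Then $(A+\Delta A)u=0$ and $\langle c+\Delta c,u\rangle<0$. Thus a perturbation of norm less than $r$ makes the dual infeasible.

Suppose that (5) fails at $(w,v)$ with $\|w\|=1$. Choose $\theta$ in the same way, and choose a unit vector $e$ with $\langle w,e\rangle=1$. Let $\Delta A:=-\langle A^*w+v,\cdot\rangle e$ and $\Delta b:=\theta e$. Then $(A+\Delta A)^*w=-v$ and $\langle w,b+\Delta b\rangle>0$, so the perturbed primal is infeasible.

Conversely, assume (4) and (5). By (5), applied to $\pm w$, the map $A^*$ is injective. If $P(d)$ were not strictly feasible, we could separate $0$ from $\{Ax-\theta b:x\in\operatorname{Int}Q,\ \theta>0\}$. This would give $w\ne0$ with $-A^*w\in Q^*$ and $\langle w,b\rangle\ge0$, contrary to (5). If $D(d)$ were not strictly feasible, we could separate $c-A^*\mathcal Y^*$ from $\operatorname{Int}Q^*$. This would give a nonzero $u\in Q$ with $Au=0$ and $\langle c,u\rangle\le0$, contrary to (4). Finally, if $\|\Delta d\|<r$, then $d+\Delta d$ satisfies (4) and (5) with $r-\|\Delta d\|$ in place of $r$, and hence belongs to $\mathcal F$. ∎

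In particular, (4) implies that $\mathcal C(d)\ge1$.

**2.3. The central trajectory.** Let $d\in\operatorname{Int}\mathcal F$ and $\mu>0$. By strict feasibility and the surjectivity of $A$, there is a unique *central solution* $(x,y,s)$ of

$$Ax=b,\qquad A^*y+s=c,\qquad s=-\mu f'(x),\qquad x\in\operatorname{Int}Q.\tag{6}$$

The point $x$ minimizes $\langle c,x\rangle+\mu f(x)$ subject to $Ax=b$. We denote the minimum by $\operatorname{val}(d,\mu)$. By (2),

$$\langle c,x\rangle-\langle y,b\rangle=\vartheta\mu.\tag{7}$$

The central solution of a second pair $(\bar d,\bar\mu)=(d+\Delta d,\mu+\Delta\mu)$ is written $(\bar x,\bar y,\bar s)=(x+\Delta x,y+\Delta y,s+\Delta s)$.

If $\|\Delta d\|\le\rho(d)/3$ and $|\Delta\mu|\le\mu/3$, then $\bar d\in\operatorname{Int}\mathcal F$ and $\rho(\bar d)\ge2\rho(d)/3$. Consequently

$$\|\bar d\|\le\tfrac43\|d\|,\qquad\mathcal C(\bar d)\le2\,\mathcal C(d),\qquad\mathcal G(\bar d,\bar\mu)\le2\,\mathcal G(d,\mu).\tag{8}$$

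## 3. Statement of main results.

Our bounds are expressed through the function

$$\Phi(\kappa,g;\sigma,\tau):=\max\Big\{\kappa^2\min\{1,\ \kappa^3\sigma+\tau\},\ \ g\min\{1,\ g^2\sigma+\tau\}\Big\}.\tag{9}$$

It is nondecreasing in each of its nonnegative arguments. Multiplying all of them by $\lambda\ge1$ multiplies $\Phi$ by at most $\lambda^6$.

The first theorem compares any two well-posed feasible instances, in the general setting of section 2.

THEOREM 3.1. *Let $d,\bar d\in\operatorname{Int}\mathcal F$ and $\mu,\bar\mu>0$. Let*

$$\Omega:=\Phi\Big(\mathcal C(d),\ \mathcal G(d,\mu);\ \frac{\|\Delta d\|}{\mu},\ \frac{\sqrt\vartheta\,|\Delta\mu|}{\mu}\Big),$$

*and let $\bar\Omega$ be the same quantity with $(d,\mu)$ and $(\bar d,\bar\mu)$ interchanged. Then*

$$\max\{\|\Delta x\|,\|\Delta y\|\}\le320\max\{\Omega,\bar\Omega\},\qquad\|\Delta s\|\le960\max\{\|d\|,\|\bar d\|\}\max\{\Omega,\bar\Omega\}.$$

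Under the hypotheses of [11], only the condition measures of the unperturbed instance are needed.

COROLLARY 3.1. *Let $d\in\operatorname{Int}\mathcal F$, $\mu>0$, $\|\Delta d\|\le\rho(d)/3$, and $|\Delta\mu|\le\mu/3$. Then each of $\|\Delta x\|$, $\|\Delta y\|$, and $\|\Delta s\|/(4\|d\|)$ is at most $15360\,\Omega$, and*

$$\Omega\le\max\{\mathcal C(d)^5,\mathcal G(d,\mu)^3\}\,\frac{\|\Delta d\|}{\mu}+\sqrt\vartheta\,\mathcal K(d,\mu)\,\frac{|\Delta\mu|}{\mu}.\tag{10}$$

We have not tried to optimize the constants. To compare (10) with (1), note that $\max\{\mathcal C^5,\mathcal G^3\}\le\mathcal K^3$. Up to absolute constants, the coefficient of $\|\Delta d\|$ has therefore decreased by a factor of at least $n\sqrt m\,\mathcal C^2\mathcal K^2(1+\|d\|/\mu)$. The coefficient of $|\Delta\mu|$ has decreased by the factor $\sqrt n\,\mathcal K\|d\|/\mu\ge n^{3/2}\mathcal C$.

The order $\mathcal C(d)^5/\mu$ already occurs for a small instance that does not depend on $\mu$.

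*Example* 3.1. In the SDP setting let $n=2$, $m=1$, $0<\epsilon\le1$, and

$$AX=\operatorname{diag}(\epsilon,\epsilon^2)\bullet X,\qquad b=1,\qquad C=\operatorname{diag}(1,\epsilon).$$

Then $1\le\|d\|\le\sqrt2$. Conditions (4) and (5) hold with $r=\epsilon$, with equality in (4) at $\operatorname{diag}(0,1)$, so $\rho(d)=\epsilon$. The central solution has $X=\frac12\operatorname{diag}(\epsilon^{-1},\epsilon^{-2})$ and $y=\epsilon^{-1}-2\mu$.

Let $p$ and $q$ be the derivatives of $\ln X_{11}$ and $\ln X_{22}$ with respect to the second diagonal entry of the constraint matrix. Differentiating (6) gives $p+q=-\epsilon^{-2}$ and $q-p=y/(2\mu\epsilon^2)$. Hence the derivative of $X_{22}$ is $(1-4\mu\epsilon)/(8\mu\epsilon^5)$.

The next theorem shows that $\Phi$ describes the worst case throughout the parameter range.

THEOREM 3.2. *There is an absolute constant $\kappa_0$ with the following property. Let $n\ge5$, $\kappa\ge\kappa_0$, $\mu>0$, $0\le\delta\le1/(3\kappa)$, and $0\le\nu\le\mu/3$. Consider all SDP instances $d\in\operatorname{Int}\mathcal F$ of order $n$, with any number of constraints, such that $\|d\|=1$ and $\mathcal C(d)\le\kappa$. Taking suprema over these instances and over all perturbations with $\|\Delta d\|\le\delta$ and $|\Delta\mu|\le\nu$, we have*

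$$\sup\|\Delta X\|\ \asymp\ \sup\|\Delta y\|\ \asymp\ \sup\|\Delta S\|\ \asymp\ \Phi\Big(\kappa,\ n\mu\kappa;\ \frac\delta\mu,\ \frac{\sqrt n\,\nu}{\mu}\Big).$$

The normalization $\|d\|=1$ loses nothing, since scaling $(d,\mu)$ leaves $X$ and $y$ unchanged and scales $S$. The instances in our proof have $m$ of order $n^2$. We make no claim about the worst case for a prescribed smaller $m$.

Theorems 3.1 and 3.2 of [11] state that $\|X\|$, $\|y\|$, and $\|S\|/(2\|d\|)$ are at most $\mathcal K(d,\mu)$, and that $\lambda_{\min}(S)\ge\mu/\mathcal K(d,\mu)$ and $\lambda_{\min}(X)\ge\mu/(2\|d\|\mathcal K(d,\mu))$. Because $XS=\mu I$, the following theorem shows that all five bounds are tight up to constants.

THEOREM 3.3. *Let $n\ge5$, $\kappa\ge\kappa_0$, and $\mu>0$. Among the instances of Theorem 3.2, there is one with $\|X\|_\infty\gtrsim\kappa^2+n\mu\kappa$, and there is one with $\min\{\|y\|,\|S\|_\infty\}\gtrsim\kappa^2+n\mu\kappa$.*

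Our last theorem concerns objective values at fixed $\mu$, for which [11, Theorem 3.4] gives the coefficient $9\mathcal K(d,\mu)^2\asymp\max\{\mathcal C^4,\mathcal G^2\}$. The correct exponent of $\mathcal C$ is $3$, as in Renegar's estimate [14] for the optimal value of $P(d)$ itself.

THEOREM 3.4. (i) *Let $d\in\operatorname{Int}\mathcal F$, $\mu>0$, and $\|\Delta d\|\le\rho(d)/3$. Then*

$$|\operatorname{val}(d+\Delta d,\mu)-\operatorname{val}(d,\mu)|\le48\max\{\mathcal C(d)^3,\mathcal G(d,\mu)^2\}\,\|\Delta d\|.$$

(ii) *Let $n\ge5$, $\kappa\ge\kappa_0$, and $\mu>0$. At one of the instances of Theorem 3.2, the derivative of $\operatorname{val}(\cdot,\mu)$ has norm $\gtrsim\max\{\kappa^3,(n\mu\kappa)^2\}$.*

We prove the upper bounds in section 4 and the lower bounds in section 5.

## 4. Proof of upper bounds on changes in central solutions.

Fix $d\in\operatorname{Int}\mathcal F$ and $\mu>0$. Abbreviate $\rho=\rho(d)$, $\mathcal C=\mathcal C(d)$, and $\mathcal G=\mathcal G(d,\mu)$. With the central solution we associate two radii,

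$$R_P:=\frac{\max\{\|d\|,\langle c,x\rangle\}}{\rho},\qquad R_D:=\frac{\max\{\|d\|,-\langle y,b\rangle\}}{\rho}.$$

Both are at least $1$.

PROPOSITION 4.1. *We have $\|x\|\le R_P$, $\|y\|\le R_D$, and $R_PR_D\ge\mu/(2\rho)$. Moreover, at least one of the following holds:*

(a) $\max\{R_P,R_D\}\le2\mathcal C^2$ *and* $R_PR_D\le2\mathcal C^3$;

(b) $\max\{R_P,R_D\}\le2\mathcal G$ *and* $R_PR_D\le2\mathcal G^2$.

*Proof.* The first two inequalities follow from (4) with $u=x$ and from (5) with $(w,v)=(y,s)$. By (7), $R_P+R_D\ge\mathcal G$. Hence $R_PR_D\ge\max\{R_P,R_D\}\ge\mathcal G/2\ge\mu/(2\rho)$.

If $\langle y,b\rangle\ge0$, then $R_D=\mathcal C$, and (7) gives $\langle c,x\rangle\le\|d\|\mathcal C+\vartheta\mu$. Thus $R_P\le\mathcal C^2+\mathcal G$. If $\langle c,x\rangle\le0$, the same reasoning gives $R_P=\mathcal C$ and $R_D\le\mathcal C^2+\mathcal G$. In both cases (a) holds when $\mathcal G\le\mathcal C^2$, and (b) holds otherwise.

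In the remaining case, $\langle c,x\rangle$ and $-\langle y,b\rangle$ are positive and sum to $\vartheta\mu$. Both radii are then at most $\max\{\mathcal C,\mathcal G\}$. So (a) holds when $\mathcal G\le\mathcal C$, and (b) holds otherwise. ∎

The same radii convert local norms into the given norms.

PROPOSITION 4.2. *For all $u\in\mathcal X$, $w\in\mathcal Y^*$, and $v\in\mathcal X^*$,*

$$\|u\|\le2R_P\|u\|_x+\frac{\|Au\|}{\rho},\qquad\|w\|\le2R_D\|v\|_s+\frac{\|A^*w+v\|}{\rho}.$$

*Proof.* Replacing $u$ by $-u$ if necessary, assume that $\langle c,u\rangle\le0$. Let $\theta=\|u\|_x$. By (2), $\theta x+u\in Q$, so (4) yields

$$\rho\|\theta x+u\|\le\max\{\theta\|b\|+\|Au\|,\ \theta\langle c,x\rangle\}\le\theta\rho R_P+\|Au\|.$$

The first inequality follows from $\|u\|\le\|\theta x+u\|+\theta R_P$.

Likewise, assume that $\langle w,b\rangle\ge0$, changing the sign of the pair $(w,v)$ if necessary. Let $\theta=\|v\|_s$. Then $\theta s+v\in Q^*$, and (5) applied to $(\theta y+w,\theta s+v)$ yields

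$$\rho\|\theta y+w\|\le\max\{\theta\|c\|+\|A^*w+v\|,\ -\theta\langle y,b\rangle\}\le\theta\rho R_D+\|A^*w+v\|.$$

The second inequality follows in the same way. ∎

PROPOSITION 4.3. *Let $\bar d\in\operatorname{Int}\mathcal F$ and $\bar\mu>0$, and put*

$$t:=\frac{10R_PR_D\|\Delta d\|+\sqrt\vartheta\,|\Delta\mu|}{\mu}.$$

*If $t\le1/4$, then $\max\{\|\Delta x\|_x,\|\Delta s\|_s\}\le3t$, $\|\Delta x\|\le7R_Pt$, and $\|\Delta y\|\le7R_Dt$.*

*Proof.* Let $\delta=\|\Delta d\|$, $\alpha=\delta/\rho$, and $r=\max\{\|\Delta x\|_x,\|\Delta s\|_s\}$. Whatever the size of $t$, Proposition 4.1 gives

$$\alpha\le2R_PR_D\,\delta/\mu\le t/5.\tag{11}$$

Under our hypothesis, $\alpha\le1/20$ and $\bar\mu\ge3\mu/4$.

Subtracting the two systems (6) gives

$$A\Delta x=\Delta b-\Delta A\bar x,\qquad A^*\Delta y+\Delta s=\Delta c-\Delta A^*\bar y.\tag{12}$$

By Proposition 4.2, $\|\Delta x\|\le2R_Pr+\alpha(1+\|x\|+\|\Delta x\|)$, and the analogous inequality holds for $\Delta y$. Therefore

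$$\|\Delta x\|\le\frac{2R_P(r+\alpha)}{1-\alpha},\qquad\|\Delta y\|\le\frac{2R_D(r+\alpha)}{1-\alpha}.\tag{13}$$

From (12) we also obtain

$$\begin{aligned}\langle\Delta s,\Delta x\rangle&=\langle\Delta c-\Delta A^*\bar y,\Delta x\rangle-\langle\Delta y,\Delta b-\Delta A\bar x\rangle\\&=\langle\Delta c-\Delta A^*y,\Delta x\rangle-\langle\Delta y,\Delta b-\Delta Ax\rangle,\end{aligned}$$

because the two terms $\langle\Delta y,\Delta A\,\Delta x\rangle$ cancel. Together with (13), this gives

$$|\langle\Delta s,\Delta x\rangle|\le2\delta\big(R_D\|\Delta x\|+R_P\|\Delta y\|\big)\le10R_PR_D\,\delta\,(r+\alpha).\tag{14}$$

Next, the relations $s=-\mu f'(x)$ and $x=-\mu f_*'(s)$, with their barred versions, imply

$$\begin{aligned}\bar\mu\langle f'(\bar x)-f'(x),\Delta x\rangle&=-\langle\Delta s,\Delta x\rangle-\Delta\mu\,\langle f'(x),\Delta x\rangle,\\\bar\mu\langle\Delta s,f_*'(\bar s)-f_*'(s)\rangle&=-\langle\Delta s,\Delta x\rangle-\Delta\mu\,\langle\Delta s,f_*'(s)\rangle.\end{aligned}$$

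Use the first identity if $r=\|\Delta x\|_x$, and the second otherwise. By (2), (3), and (14),

$$\frac34\,\frac{r^2}{1+r}\le t(r+\alpha).$$

Suppose that $r>3t$. Then $\alpha\le r/15$ by (11), and we reach the contradiction

$$\frac97\,t\le\frac34\,\frac{3t}{1+3t}<\frac34\,\frac r{1+r}\le\frac{16}{15}\,t.$$

Hence $r\le3t$. The remaining claims follow from (13), since $2(3+\frac15)/(1-\frac1{20})<7$. ∎

*Proof of Theorem* 3.1. Let $t$ be as in Proposition 4.3. In each of the cases (a) and (b) of Proposition 4.1,

$$2\max\{R_P,R_D\}\min\{1,4t\}\le320\,\Omega.\tag{15}$$

Each assertion of the theorem is symmetric in the two pairs. To bound $\Delta x$, we may therefore assume that $\|\bar x\|\le\|x\|$. Then $\|\Delta x\|\le2R_P$. Combining this with Proposition 4.3 gives $\|\Delta x\|\le2R_P\min\{1,4t\}$, and (15) applies.

To bound $\Delta y$ and $\Delta s$, assume instead that $\|\bar y\|\le\|y\|$. As before, $\|\Delta y\|\le2R_D\min\{1,4t\}$. Let $D=\max\{\|d\|,\|\bar d\|\}$. We have $\|\Delta d\|\le2D$, and also $\|\Delta d\|\le Dt/5$ by (11). Thus $\|\Delta d\|\le2D\min\{1,4t\}$. By (12),

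$$\|\Delta s\|\le2R_D\|\Delta d\|+D\|\Delta y\|\le6DR_D\min\{1,4t\},$$

and (15) completes the proof. ∎

*Proof of Corollary* 3.1. By (8) and $\bar\mu\ge2\mu/3$, we have $\bar\Omega\le2^5\cdot\frac32\,\Omega=48\,\Omega$. Now apply Theorem 3.1 with $\|\bar d\|\le\frac43\|d\|$. Inequality (10) follows by replacing each minimum in (9) by its second entry. ∎

*Proof of Theorem* 3.4(i). Let $\bar\mu=\mu$, and define $\Lambda(u,w):=\langle\Delta c,u\rangle+\langle w,\Delta b-\Delta Au\rangle$. This is the difference between the Lagrangians of the perturbed and unperturbed barrier problems. Since $(x,y)$ and $(\bar x,\bar y)$ are saddle points of the respective Lagrangians,

$$\Lambda(\bar x,y)\le\operatorname{val}(\bar d,\mu)-\operatorname{val}(d,\mu)\le\Lambda(x,\bar y).$$

By Corollary 3.1, central solutions depend continuously on the data. Hence $\operatorname{val}(\cdot,\mu)$ is differentiable on $\operatorname{Int}\mathcal F$, with derivative

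$$\Delta d\mapsto\langle\Delta c,x\rangle+\langle y,\Delta b-\Delta Ax\rangle.\tag{16}$$

By Proposition 4.1, the norm of (16) is at most $3R_PR_D\le6\max\{\mathcal C^3,\mathcal G^2\}$. By (8), this bound grows by a factor of at most $8$ along the segment from $d$ to $\bar d$. The mean value theorem gives the result. ∎

## 5. Proof of lower bounds on changes in central solutions.

We first show that a small linear program with a weighted barrier can be realized as a semidefinite program, at the cost of a constant factor in the conditioning. We then construct the linear programs that we need.

We use the volume ratio theorem [18], [13, Chapter 6] in the following form. Let $B$ be an origin-symmetric convex body in a Euclidean space of dimension $N$. Suppose that $B$ contains the unit ball $B_2$ and that $(\operatorname{vol}B/\operatorname{vol}B_2)^{1/N}\le v$. Then, for $1\le j<N$, a uniformly random $j$-dimensional subspace $L$ satisfies

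$$B\cap L\subset(\gamma_0v)^{N/(N-j)}B_2$$

with probability at least $1-2^{-N}$. Here $\gamma_0\ge1$ is an absolute constant.

PROPOSITION 5.1. *For every $k\ge1$, the space of traceless matrices in $\mathcal S_k$ is an orthogonal sum $L\oplus L'$, with $\dim L\le\dim L'$, such that $\sqrt k\,\|U\|\lesssim\|U\|_1$ for all $U\in L\cup L'$.*

*Proof.* The case $k=1$ is trivial. For $k\ge2$, the space has dimension $N=k(k+1)/2-1\ge k^2/2\ge2$. Its subset $B=\{U:\|U\|_1\le\sqrt k\}$ contains the Frobenius unit ball $B_2$.

Let $Z$ be a $k\times k$ matrix of independent standard normal entries, and let $\Gamma$ be its orthogonal projection onto the space. Then $\Gamma$ is a standard Gaussian vector there, so $\mathbb E\|\Gamma\|\ge\sqrt{2N/\pi}\ge k/\sqrt\pi$. Also $\mathbb E\|Z\|_\infty\le2\sqrt k$; see [2]. Urysohn's inequality [13, Chapter 1] bounds the volume ratio by the spherical mean of the support function. Thus

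$$\Big(\frac{\operatorname{vol}B}{\operatorname{vol}B_2}\Big)^{1/N}\le\frac{\mathbb E\max_{U\in B}\Gamma\bullet U}{\mathbb E\|\Gamma\|}\le\frac{\sqrt k\,\mathbb E\|Z\|_\infty}{k/\sqrt\pi}<4.$$

Let $L$ be uniformly random of dimension $\lfloor N/2\rfloor$, and let $L'$ be its orthogonal complement, which is also uniformly distributed. With probability at least $1-2\cdot2^{-N}>0$, both $B\cap L$ and $B\cap L'$ lie in $(4\gamma_0)^3B_2$. ∎

A *weighted program* $\ell$ consists of a matrix $M$ of size $2\times3$ or $3\times2$, vectors $b$ and $c$ of matching sizes, and five positive integer weights $n_1,\dots,n_5$ with sum $n$. It represents the problem $\min\{c^Tx:Mx-z=b,\ x\ge0,\ z\ge0\}$. A *$\mu$-center* of $\ell$ is a positive solution $(x,z,y,s)$ of

$$Mx-z=b,\qquad M^Ty+s=c,\qquad(x,z)_j\,(s,y)_j=n_j\mu\quad(j=1,\dots,5).\tag{17}$$

These are the optimality conditions of a weighted logarithmic barrier problem. A $\mu$-center therefore exists whenever the first two equations have positive solutions.

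For $\kappa\ge1$, call $\ell$ *$\kappa$-regular* if all entries of $M$, $b$, and $c$ have absolute value at most $3$ and, for all $u\ge0$ and $w\ge0$,

$$\|u\|\le8\kappa\max\{\|(Mu)_-\|,\ c^Tu\},\qquad\|w\|\le8\kappa\max\{\|(M^Tw)_+\|,\ -b^Tw\}.\tag{18}$$

The *transpose* $\ell^\circ$ has data $(-M^T,-c,-b)$, with the weights of the variables and of the slacks interchanged. It is $\kappa$-regular whenever $\ell$ is. Moreover, $(x,z,y,s)$ is a $\mu$-center of $\ell$ if and only if $(y,s,x,z)$ is a $\mu$-center of $\ell^\circ$.

Given the weights, define a linear isometry $J:\Re^5\to\mathcal S_n$ by

$$Ju:=\operatorname{diag}\big(u_1I_{n_1}/\sqrt{n_1},\ \dots,\ u_5I_{n_5}/\sqrt{n_5}\big).$$

Its adjoint $J^*$ maps positive semidefinite matrices to nonnegative vectors, and positive definite matrices to positive vectors.

Apply Proposition 5.1 in each diagonal block to obtain subspaces $L_j$ and $L_j'$. Let $L'$ be the sum of the $L_j'$. Let $L$ be the sum of the $L_j$ and of one line spanned by a symmetric matrix with zero diagonal blocks; this line only ensures that $L\ne\{0\}$. The subspaces $L$, $L'$, and the range of $J$ are mutually orthogonal. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $L$ and $L'$.

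With $A_0:=[M,\,-I]$ and $c_0:=(c,0)$, define the SDP instance $d(\ell)$ by

$$AX:=(A_0J^*X,\ 10\,\Pi X),\qquad\text{right-hand side }(b,0),\qquad C:=Jc_0,$$

where $\Pi X$ is written in an orthonormal basis of $L$. The number of constraints is at most $4+\sum_jn_j(n_j-1)/2\le n(n-1)/2$, as is assumed in [11].

PROPOSITION 5.2. *There is an absolute constant $\gamma_1\ge1$ such that every $\kappa$-regular weighted program $\ell$ has the following properties.*

1. *$d(\ell)\in\operatorname{Int}\mathcal F$, $\|d(\ell)\|=10$, and $\rho(d(\ell))\ge1/(\gamma_1\kappa)$.*
2. *Let $\bar\ell$ be obtained by adding to $M$ a matrix $\Delta M$, possibly zero, of operator norm less than $1/(\gamma_1\kappa)$. Then $\|d(\bar\ell)-d(\ell)\|$ equals that norm. For every $\bar\mu>0$, the program $\bar\ell$ has a $\bar\mu$-center $(\bar x,\bar z,\bar y,\bar s)$, and the central solution of $(d(\bar\ell),\bar\mu)$ is*

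$$\big(J(\bar x,\bar z),\ (\bar y,0),\ J(\bar s,\bar y)\big).\tag{19}$$

*Proof.* The operator norms of $M$ and $A_0$ are less than $8$, and $\|b\|,\|c\|<6$. Since $L$ is orthogonal to the range of $J$, we have $\|d(\ell)\|=\|A\|=10$.

We claim that

$$\|U\|\lesssim\|J^*U\|+\min\{\|\Pi U\|,\|\Pi'U\|\}\qquad\text{for all }U\succeq0.\tag{20}$$

Let $u=J^*U$. Write the $j$th diagonal block of $U$ as $U_j=u_jI/\sqrt{n_j}+V_j+V_j'$, with $V_j\in L_j$ and $V_j'\in L_j'$. Both $U_j$ and $u_jI/\sqrt{n_j}$ are positive semidefinite with trace $\sqrt{n_j}\,u_j$. Hence

$$\sqrt{n_j}\,\|V_j'\|\lesssim\|V_j'\|_1\le\sqrt{n_j}\,(2u_j+\|V_j\|).$$

The same holds with $V_j$ and $V_j'$ interchanged. So $\|U_j\|\lesssim u_j+\min\{\|V_j\|,\|V_j'\|\}$. Now write $U=W^TW$, where $W$ has column blocks $W_1,\dots,W_5$. Then

$$\|U\|=\|WW^T\|\le\sum_j\|W_jW_j^T\|=\sum_j\|U_j\|,$$

which proves (20).

To verify (4), let $U\succeq0$ and $\theta=\max\{\|AU\|,C\bullet U\}$. Write $J^*U=(u',u'')\ge0$, corresponding to variables and slacks. Then $\|Mu'-u''\|\le\theta$, so $\|(Mu')_-\|\le\theta$. Also $c^Tu'\le\theta$. By (18), $\|u'\|\le8\kappa\theta$, and then $\|u''\|\le65\kappa\theta$. Since $\|\Pi U\|\le\theta$, (20) gives $\|U\|\lesssim\kappa\theta$.

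To verify (5), take a multiplier $(w,Y)$ with $Y\in L$, and take $V\succeq0$. Put

$$Z:=JA_0^Tw+10Y+V,\qquad\theta:=\max\{\|Z\|,-b^Tw\}.$$

We have $J^*Z=(M^Tw,-w)+J^*V$ with $J^*V\ge0$. It follows that $\|(M^Tw)_+\|\le\theta$ and $\|w_-\|\le\theta$. Therefore $\|(M^Tw_+)_+\|\le9\theta$ and $-b^Tw_+\le7\theta$. Applying (18) to $w_+$ gives $\|w\|\le73\kappa\theta$, and consequently $\|J^*V\|\lesssim\kappa\theta$. Since $\Pi'V=\Pi'Z$, (20) gives $\|V\|\lesssim\kappa\theta$. Finally $10Y=\Pi(Z-V)$, so $\|Y\|\lesssim\kappa\theta$. Statement 1 now follows from Proposition 2.1.

For statement 2, the two instances differ only by the operator $X\mapsto([\Delta M,0]J^*X,0)$, whose norm is the operator norm of $\Delta M$. Thus $d(\bar\ell)\in\operatorname{Int}\mathcal F$, and this instance has strictly feasible primal and dual points. Applying $J^*$ to them gives positive solutions of the first two equations of (17) for $\bar\ell$. So a $\bar\mu$-center exists. Direct substitution shows that (19) solves (6), and the solution of (6) is unique. ∎

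We now construct the weighted programs by prescribing their centers. Fix $n\ge5$, $\kappa\ge1$, and $\mu>0$. Let

$$k:=\lfloor(n-3)/2\rfloor,\qquad k':=n-3-k,\qquad h:=\sqrt k/8,\qquad g:=k\mu\kappa.$$

Then $k\ge n/6$ and $1\le k\le k'\le2k$. We use three variables of weight $1$ and two slacks of weights $k'$ and $k$.

Given a scalar $\beta\ge k/4$ and positive vectors $x\in\Re^3$ and $y\in\Re^2$, define

$$H:=\begin{pmatrix}\beta&\beta&\beta\\0&-h&0\end{pmatrix},\qquad M_{ij}:=\frac{\mu H_{ij}}{y_ix_j},$$

$$b:=\mu\Big(\frac{3\beta-k'}{y_1},\ -\frac{k+h}{y_2}\Big),\qquad c:=\mu\Big(\frac{\beta+1}{x_1},\ \frac{\beta+1-h}{x_2},\ \frac{\beta+1}{x_3}\Big).$$

With $z:=(k'\mu/y_1,\,k\mu/y_2)$ and $s_j:=\mu/x_j$, the point $(x,z,y,s)$ satisfies (17). We make two choices of the parameters.

- *Type* I, available when $g\le\kappa^2$: $\ \beta=\kappa/\mu\ge k$, $\ x=(\kappa^2,\kappa^2,\kappa)$, $\ y=(\kappa,k\mu)$.
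- *Type* II, available when $g\ge1$: $\ \beta=k/4$, $\ x=(g,g,g)$, $\ y=(g,g)$.

In both types $x_1=x_2$. The pair $(x_2,\,y_1x_2)$ equals $(\kappa^2,\kappa^3)$ for type I and $(g,g^2)$ for type II. If one type is unavailable, then the other is available and its pair is at least as large in both coordinates.

PROPOSITION 5.3. *Each type, when available, is $\kappa$-regular.*

*Proof.* Since $h\le k/8\le\beta/2$, we have $\beta\mu/2\le c_jx_j\le(\beta+1)\mu$ for all $j$.

For type I,

$$M=\begin{pmatrix}\kappa^{-2}&\kappa^{-2}&\kappa^{-1}\\0&-h/(k\kappa^2)&0\end{pmatrix},\qquad1\le b_1\le3,\qquad1\le-b_2\le\frac98,\qquad\frac1{2\kappa}\le c_j\le2.$$

The lower bound on $c$ gives the first inequality of (18). For the second, let $w\ge0$, and let $\theta$ be the maximum that appears there. The third column of $M$ gives $w_1\le\kappa\theta$. Then $w_2\le-b^Tw+3w_1\le4\kappa\theta$, so $\|w\|\le5\kappa\theta$.

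For type II, $|M_{ij}|\le1/(4\kappa g)\le1$, and all entries of $c$ and of $-b$ lie in $[1/(8\kappa),\,5/(4\kappa)]$. This gives both inequalities of (18). ∎

PROPOSITION 5.4. *In a program of either type, increase $M_{12}$ by $\delta\ge0$. Let $0\le\nu<\mu$, and let $(\bar x,\bar z,\bar y,\bar s)$ be a $(\mu-\nu)$-center of the resulting program. Then*

$$\|\bar x-x\|\ge\frac{x_2}{40}\min\Big\{1,\ \frac{y_1x_2\,\delta+\sqrt k\,\nu}{\mu}\Big\}.$$

*Proof.* Put

$$\eta=\frac{y_1x_2\delta}{\mu},\qquad\lambda=1-\frac\nu\mu,\qquad p=\frac{\bar x_1}{x_1},\qquad q=\frac{\bar x_2}{x_2},\qquad\zeta_i=\frac{\bar z_i}{z_i},$$

and let $a=\max\{|p-1|,|q-1|\}$. Since $\|\bar x-x\|\ge x_2a$, we may assume that $a\le1/16$.

By (17), $\bar y_i=\lambda y_i/\zeta_i$ and $\bar s_j=\lambda\mu/\bar x_j$. The second primal equation gives $\zeta_2=1-h(q-1)/k$. Multiplying the $j$th dual equation by $x_j/(\lambda\mu)$, for $j=1,2$, gives

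$$\frac{\beta+1}{\lambda}=\frac{\beta}{\zeta_1}+\frac1p,\qquad\frac{\beta+1-h}{\lambda}=\frac{\beta+\eta}{\zeta_1}-\frac h{\zeta_2}+\frac1q.\tag{21}$$

Subtracting one equation from the other, we obtain

$$\frac\eta{\zeta_1}+h\Big(\frac1\lambda-1\Big)=\frac1p-\frac1q+h\Big(\frac1{\zeta_2}-1\Big).\tag{22}$$

Both $|1/p-1|$ and $|1/q-1|$ are at most $2a$. Also $|\zeta_2-1|\le ha/k\le1/2$, so $h|1/\zeta_2-1|\le2h^2a/k\le a$. Thus the right-hand side of (22) is at most $5a$.

Since $\lambda\le1$ and $\beta\ge1/4$, the first equation of (21) gives $1/\zeta_1\ge1-2a/\beta\ge1/2$. Moreover $1/\lambda-1\ge\nu/\mu$. Therefore

$$5a\ge\frac\eta2+\frac{h\nu}{\mu}\ge\frac18\Big(\eta+\frac{\sqrt k\,\nu}{\mu}\Big),$$

and the proposition follows. ∎

*Proof of Theorem* 3.2. The upper bounds follow from Corollary 3.1 and the monotonicity of $\Phi$, because $\rho(d)\ge1/\kappa$ and $\mathcal G(d,\mu)\le n\mu\kappa$.

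For the lower bounds, let $\kappa_0:=10\gamma_1$, and put

$$\hat\kappa=\kappa/\kappa_0,\qquad\hat\mu=10\mu,\qquad\hat\delta=10\delta,\qquad\hat\nu=10\nu.$$

Let $\ell$ be a program of an available type for the parameters $(n,\hat\kappa,\hat\mu)$. Let $\bar\ell$ be obtained by increasing $M_{12}$ by $\hat\delta$, and note that $\hat\delta\le1/(3\gamma_1\hat\kappa)$. Define $d=d(\ell)/10$ and $\bar d=d(\bar\ell)/10$. By Propositions 5.2 and 5.3,

$$\|d\|=1,\qquad\mathcal C(d)\le10\gamma_1\hat\kappa=\kappa,\qquad\|\bar d-d\|=\delta.$$

The central solutions of $(d,\mu)$ and $(\bar d,\mu-\nu)$ are those of $(d(\ell),\hat\mu)$ and $(d(\bar\ell),\hat\mu-\hat\nu)$, except that $S$ is divided by $10$. Hence (19) gives $\|\Delta X\|\ge\|\bar x-x\|$.

By Proposition 5.4, types I and II realize the first and second terms of (9), respectively. An unavailable type is dominated by the other one. So, for a suitable available type,

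$$\|\bar x-x\|\ge\frac1{40}\,\Phi\Big(\hat\kappa,\ k\hat\mu\hat\kappa;\ \frac\delta\mu,\ \frac{\sqrt k\,\nu}{\mu}\Big)\gtrsim\Phi\Big(\kappa,\ n\mu\kappa;\ \frac\delta\mu,\ \frac{\sqrt n\,\nu}{\mu}\Big).$$

This proves the lower bound for $\Delta X$.

Now use $\ell^\circ$ and $\bar\ell^\circ$ in place of $\ell$ and $\bar\ell$. In terms of the center $(x,z,y,s)$ of $\ell$, the central solution of $(d(\ell^\circ)/10,\mu)$ has multiplier $(x,0)$ and dual slack $J(z,x)/10$. The same holds for the perturbed instance, with bars. The multiplier therefore changes by $\|\bar x-x\|$, and the dual slack changes by at least $\|\bar x-x\|/10$. ∎

*Proof of Theorem* 3.3. Use the instances of the preceding proof, choosing an available type with

$$x_2=\max\{\hat\kappa^2,\ k\hat\mu\hat\kappa\}\gtrsim\kappa^2+n\mu\kappa.$$

The coordinate $x_2$ has weight $1$. For $d(\ell)/10$, it is therefore an eigenvalue of $X$. For $d(\ell^\circ)/10$, it is a coordinate of the multiplier, and $x_2/10$ is an eigenvalue of $S$. ∎

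*Proof of Theorem* 3.4(ii). Choose an available type with

$$y_1x_2=\max\{\hat\kappa^3,\ (k\hat\mu\hat\kappa)^2\}\gtrsim\max\{\kappa^3,\ (n\mu\kappa)^2\}.$$

At the instance $d(\ell)/10$, consider the direction that adds $X_{22}$ to the left-hand side of the first constraint and changes nothing else. This direction has norm $1$. By (16) and (19), the derivative of $\operatorname{val}(\cdot,\mu)$ in this direction is $-y_1x_2$. ∎

## REFERENCES

[1] M. Cummins, M. Santamaria, and B. O'Donoghue, *Strongly Monotone Central Path Equations for Quadratic Cone Programs*, preprint, arXiv:2611.18403, 2026.

[2] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[3] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, *The central path visits all the vertices of the Klee–Minty cube*, Optim. Methods Softw., 21 (2006), pp. 851–865.

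[4] L. Ding and M. Udell, *A Strict Complementarity Approach to Error Bound and Sensitivity of Solution of Conic Programs*, preprint, arXiv:2012.00183, 2020.

[5] R. M. Freund and J. R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, Math. Program., 86 (1999), pp. 225–260.

[6] K. Harish, *Warm-Start Interior-Point Methods for Online Second-Order Cone Programming*, preprint, arXiv:2607.24778, 2026.

[7] M. V. Nayakkankuppam and M. L. Overton, *Conditioning of semidefinite programs*, Math. Program., 85 (1999), pp. 525–540.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[9] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[10] M. A. Nunez and R. M. Freund, *Condition measures and properties of the central trajectory of a linear program*, Math. Program., 83 (1998), pp. 1–28.

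[11] M. A. Nunez and R. M. Freund, *Condition-measure bounds on the behavior of the central trajectory of a semidefinite program*, SIAM J. Optim., 11 (2001), pp. 818–836.

[12] J. Peña, *Two properties of condition numbers for convex programs via implicitly defined barrier functions*, Math. Program., 93 (2002), pp. 55–75.

[13] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.

[14] J. Renegar, *Some perturbation theory for linear programming*, Math. Program., 65 (1994), pp. 73–91.

[15] J. Renegar, *Linear programming, complexity theory, and elementary functional analysis*, Math. Program., 70 (1995), pp. 279–351.

[16] J. Renegar, *Condition numbers, the barrier method, and the conjugate-gradient method*, SIAM J. Optim., 6 (1996), pp. 879–912.

[17] J. F. Sturm and S. Zhang, *On sensitivity of central solutions in semidefinite programming*, Math. Program., 90 (2001), pp. 205–227.

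[18] S. J. Szarek and N. Tomczak-Jaegermann, *On nearly Euclidean decomposition for some classes of Banach spaces*, Compositio Math., 40 (1980), pp. 367–385.

[19] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM J. Optim., 12 (2002), pp. 782–810.
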